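# Metric Fairness from Pairwise Counts: A Tight Lower Bound for Outliers and an Improvement on Copeland

Claude

*Autonomous unpublished manuscript*

## Abstract

Goel, Krishnaswamy and Munagala proved that, under metric costs, the Copeland rule approximates the sum of the $k$ largest costs within a factor of 5, for all $k$ at once. We ask how far such guarantees can be improved by deterministic rules that see only pairwise vote counts (weighted-tournament rules), with no bound on the number of alternatives.

Call a rule $(\beta,\gamma)$-fair if, whenever some alternative costs at most $\tau$ to all but $e$ agents, the winner costs at most $\beta\tau$ to all but at most $\gamma e$ agents. We prove that no deterministic weighted-tournament rule is $(\beta,\gamma)$-fair with both $\beta<5$ and $\gamma<5$, and we give a polynomial-time one that is $(3,5)$-fair. Together with Copeland, which is $(5,2)$-fair, it attains every achievable pair. The same construction and rule show that the optimal $\ell_p$ distortion in this class is $3+\Theta(1/p)$. Finally, a variant of our rule improves Copeland's fairness ratio from $5$ to $13/3$. Our construction bounds this ratio from below by $4$, and that gap remains open.

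## 1 Introduction

In metric social choice, agents and alternatives lie in an unknown metric space, and an agent's cost for an alternative is her distance to it. A rule must choose an alternative from the agents' rankings alone. Its *distortion* is the worst-case ratio of the winner's total cost to the optimal total cost [1].

A small total can hide a badly served minority. Goel, Krishnaswamy and Munagala [8] therefore introduced the *fairness ratio*, which compares the sums of the $k$ largest costs for every $k$ simultaneously. They showed that Copeland has fairness ratio 5. They also conjectured that no deterministic rule using only pairwise vote counts has distortion below 5.

Munagala and Wang [12] refuted the conjecture, but showed that every rule in their family still has fairness ratio at least 5. Later improvements [4, 11] also concern the total cost. So it has remained unclear how much pairwise counts can do for the worst-off agents.

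We study this question for the fairness ratio, for $\ell_p$ norms, and for percentiles. Percentiles measure most directly how many agents are badly served, but comparing a percentile with the same percentile of the optimum is too demanding. Below the median the distortion is unbounded [1]. From the median up, no deterministic rule beats 5 at a fixed percentile once there are enough alternatives [10].

We therefore allow slack in the number of agents as well as in their cost, as is done in clustering with outliers [2]. A rule is $(\beta,\gamma)$-*fair* if, for every threshold $\tau$ and every alternative $z$, its winner $x$ satisfies
$$|\{v: d(v,x)>\beta\tau\}|\;\le\;\gamma\,|\{v:d(v,z)>\tau\}|. \tag{1}$$

**Warm-up example.** Take three alternatives and $2n+1$ agents as follows. The first two rows of costs come from an example in [12].

| Agents | Ranking | Cost of $x$ | Cost of $y$ | Cost of $z$ |
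|---|---|---|---|---|
| $n$ | $y\succ z\succ x$ | 5 | 1 | 1 |
| $n$ | $z\succ x\succ y$ | 3 | 3 | 1 |
| $1$ | $x\succ y\succ z$ | 5 | 5 | 5 |

The majority relation is a cycle, so Copeland may choose $x$. Then $n+1$ agents pay 5, although $z$ costs 1 to all agents but one. A rule that sees the counts can avoid this, because only one agent prefers $x$ to $z$.

The difficulty is that the outliers of $z$ may form a group of any size. An alternative that is safe at one size can be unsafe at another. Our results measure the price of being safe at all sizes at once.

### 1.1 Our contributions

All rules in this paper are deterministic. Worst cases range over all numbers of agents and alternatives.

**Lower bounds.** We construct a weighted tournament in which every alternative is unsafe at some scale.

**Result 1 (Theorems 2 and 4).** *No weighted-tournament rule is $(\beta,\gamma)$-fair with $\beta<5$ and $\gamma<5$. A polynomial-time weighted-tournament rule is $(3,5)$-fair.*

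This is the main entry of the following table, which gives the smallest achievable $\gamma$. The other entries follow from standard arguments, given in the Appendix.

| Information available | $\beta<3$ | $3\le\beta<5$ | $\beta\ge5$ |
|---|---|---|---|
| Majority relation | $\infty$ | $\infty$ | 2 |
| Pairwise counts | $\infty$ | **5** | 2 |
| Full rankings | $\infty$ | 2 | 2 |

So with pairwise counts, any improvement on Copeland's cost factor raises the outlier factor from 2 to 5. Once that price is paid, the cost factor can go all the way down to 3.

**Result 2 (Theorems 3 and 4).** *There is a constant $c>0$ such that, for every $1\le p<\infty$, the optimal $\ell_p$ distortion of weighted-tournament rules lies between $3+c/p$ and $1+2\cdot4^{1/p}\le 3+6/p$. The lower bound holds for rules that know $p$. One rule attains the upper bound for all $p$.*

**Fairness ratio.** Our rule, *Pruned Copeland*, has a parameter $q$. Results 1 and 2 use $q=4$.

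**Result 3 (Theorem 5).** *Pruned Copeland with $q=5$ has fairness ratio at most $13/3$.*

To our knowledge, this is the first weighted-tournament rule shown to beat Copeland's ratio. As a by-product, our construction shows that no such rule beats 4 (Corollary 1).

### 1.2 Related Literature

With full rankings, the optimal distortion and the optimal fairness ratio are both 3 [6]. The fairness ratio of any rule exceeds its distortion by at most 2 [7].

For weighted-tournament rules and the total cost, the upper bound fell from 5 to $2+\sqrt5$ [12], then to $3.9312$ [4], and then to $1+2\sqrt2$ [11]. The lower bound rose from 3 to $3.1128$ [4] and then to $3.1828$ [11]. For the fairness ratio of these rules, the best published bounds we know are thus $3.1828$ and $5$. Percentile objectives without slack are studied in [1, 10] for deterministic rules and in [9] for randomized ones.

We use several ideas from this literature.

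- Our lower bound, like those of [4, 11], realizes one weighted tournament by a different profile for each possible winner. Its metrics are modeled on the biased metrics of [3].
- Covering at a fixed supermajority threshold comes from [12].
- Writing costs as integrals of tail counts, and pruning alternatives before choosing among them, both appear in [5].
- Our covering relation is essentially the negation of the partition condition of [4, Corollary 4.3] and the path condition of [11], with their "proxy" taken to be the opponent itself.

The papers [4, 11] use other proxies to bound the total cost. The main new point here is that, without them, the threshold for an uncovered alternative to exist is exactly 4.

## 2 Preliminaries

### 2.1 Social Choice Rules

Let $\mathcal V$ be a set of $N$ agents and $\mathcal C$ a finite set of alternatives. An *instance* gives each agent $v$ a strict ranking $\succ_v$ of $\mathcal C$. We write $c\succeq_v c'$ if $c\succ_v c'$ or $c=c'$.

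Let $w(c,c')=|\{v:c\succ_v c'\}|$, so that $w(c,c)=0$. Since rankings are transitive,
$$w(c,c'')\le w(c,c')+w(c',c''). \tag{2}$$
A *weighted-tournament rule* chooses its winner as a function of $w$, and may use the names of the alternatives. A *tournament rule* is the special case that uses only the majority relation.

### 2.2 Metric costs

Costs come from a metric $d$ on $\mathcal V\cup\mathcal C$, in which distinct points may be at distance zero. The metric must be *consistent*: $c\succ_v c'$ implies $d(v,c)\le d(v,c')$.

By [8, Lemma 1], a nonnegative function on $\mathcal V\times\mathcal C$ extends to a metric if, for all $v,v',c,c'$,
$$d(v,c)\le d(v,c')+d(v',c')+d(v',c). \tag{3}$$
If $c\succeq_v c'$, then for every alternative $z$ the triangle inequality gives
$$d(v,c)-d(v,z)\le d(c',z)\qquad\text{and}\qquad d(c,z)-d(c',z)\le 2d(v,z). \tag{4}$$

### 2.3 Fairness

Let $\vec d(c)=(d(v,c))_{v\in\mathcal V}$, and let $\phi_k(c)$ be the sum of its $k$ largest entries. In the following definitions, $x$ is the winner, and the inequality must hold for all instances, consistent metrics and alternatives $z$.

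- The *fairness ratio* is at most $\alpha$ if $\phi_k(x)\le\alpha\,\phi_k(z)$ for all $1\le k\le N$.
- The *$\ell_p$ distortion* is at most $\alpha$ if $\|\vec d(x)\|_p\le\alpha\|\vec d(z)\|_p$.
- For $\beta,\gamma\ge1$, the rule is *$(\beta,\gamma)$-fair* if (1) holds for all $\tau\ge0$.

The fairness ratio controls convex objectives [8]. Condition (1) needs no convexity: it is equivalent to
$$\sum_v\psi\big(d(v,x)/\beta\big)\le\gamma\sum_v\psi\big(d(v,z)\big)\quad\text{for every nondecreasing }\psi\ge0 .$$
Indeed, on finitely many arguments, such a $\psi$ is a nonnegative combination of a constant and threshold indicators.

## 3 Lower bounds on fairness

The following definition captures what goes wrong in the warm-up example.

**Definition 1.** A *$q$-witness against $x$* consists of an alternative $z$, a set $B\subseteq\mathcal C\setminus\{z\}$ containing $x$, and disjoint sets of agents $A,E$ with $|A|\ge q|E|>0$, such that:

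- (W1) every agent outside $E$ prefers $z$ to every member of $B$;
- (W2) every alternative that an agent of $A$ ranks below $x$ belongs to $B$.

**Lemma 1.** *Given a witness against $x$, and numbers $\lambda\in[1,2]$ and $\Delta\ge\lambda$, there is a consistent metric in which*
$$\big(d(v,x),d(v,z)\big)=\begin{cases}(1+2\lambda,\,1)&v\in A,\\ (\Delta,\,\Delta)&v\in E,\end{cases}$$
*and every other agent has $d(v,x)\ge3$ and $d(v,z)=1$.*

*Proof.* For $v\in E$, let all costs equal $\Delta$. For $v\notin E$, let
$$d(v,c)=\begin{cases}1&\text{if }c\succeq_v z,\\ 1+2\lambda&\text{if $c$ and everything $v$ ranks below $c$ lie in }B,\\ 3&\text{otherwise.}\end{cases}$$
The first two cases are exclusive because $z\notin B$. These costs are consistent with the rankings. By (W1) and (W2), they have the stated values at $x$ and $z$.

Put $X_z=0$, $X_c=2\lambda$ for $c\in B$, and $X_c=2$ otherwise. For all $v$ and $c$,
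$$d(v,z)\le d(v,c)\le d(v,z)+X_c\qquad\text{and}\qquad X_c\le d(v,c)+d(v,z).$$
The last inequality uses (W1): if $c\in B$ and $v\notin E$, its right side is at least $4\ge2\lambda$. Hence
$$d(v,c)\le d(v,z)+X_c\le d(v,z)+d(v',z)+d(v',c)\le d(v,c')+d(v',c')+d(v',c),$$
which is (3). ∎

**Theorem 1.** *For every $0<q<4$, there are sets $\mathcal C,\mathcal V$ and instances $\sigma^x$, one for each $x\in\mathcal C$, such that all the instances have the same counts $w$, and $\sigma^x$ contains a $q$-witness against $x$.*

### 3.1 A stack game

Fix a rational $q'$ with $\max(1,q)<q'<4$. A *stack* is a list $(m_0,\dots,m_n)$ of positive weights, and its *total* is their sum. A *move* selects a position $j$, called the *pivot*, and replaces the stack by
$$(m_0,\dots,m_j,h),\qquad h=\frac{m_j+\dots+m_n}{q'} .$$
That is, it removes the entries above the pivot and pushes one new entry.

Each move will become a witness. The new entry will supply $E$, while the pivot and the removed entries will supply $A$.

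**Lemma 2.** *Starting from the stack $(1)$, arbitrarily large totals can be reached.*

*Proof.* Suppose some sequence of moves reaches total $T$. One more move, with the bottom entry as pivot, gives $(1,T/q')$. Now repeat the original sequence with every pivot one position higher. The part above the bottom entry evolves as before, scaled by $T/q'$. We reach the total
$$1+\frac{T^2}{q'}\ \ge\ T+\Big(1-\frac{q'}4\Big).$$
Since $q'<4$, repeating this argument proves the lemma. ∎

### 3.2 From stacks to instances

*Proof of Theorem 1.* Fix a play $S_0=(1),S_1,\dots,S_L$ in which $S_L$ has total at least $q'$. Label the initial entry $0$, and label the entry pushed in move $i$ by $i$. Labels increase from the bottom of each stack to the top.

Let $h_i$ be the weight of entry $i$, and let $I_i=\{t:\text{entry $i$ belongs to }S_t\}$. This is an interval of integers with left endpoint $i$. Let $M$ be the largest total in the play. Choose positive integers $R$ and $K$ such that
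$$q'(R-2M)\ge qR \tag{5}$$
and every $h_iK$ is an integer. Then $MK$ is an integer and $R>2M$.

**Alternatives and agents.** Let $\mathcal C=\mathbb Z_R\times\{0,\dots,L\}$. There are $R$ classes of $RK$ agents, indexed by $\mathbb Z_R$. The *base order* of class $j$, from worst to best, is
$$(j,0),\dots,(j,L),\ (j+1,0),\dots,(j+1,L),\ \dots,\ (j-1,0),\dots,(j-1,L).$$

A *block* is a set $\{j\}\times I_i$ with $j\in\mathbb Z_R$ and $i\ge1$. Each block is an interval in every base order. An *allocation* gives each agent a family of pairwise disjoint blocks, so that in every class each block $\{j\}\times I_i$ is held by exactly $h_iK$ agents.

An agent obtains her ranking from her base order by moving all her blocks to the bottom. Each block keeps its internal order, but the order among her blocks is reversed. So the block that was best in her base order is now last.

**All allocations give the same counts.** Suppose $c$ is worse than $c'$ in an agent's base order. By construction,
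$$\text{she prefers $c$ to $c'$}\iff\text{one of her blocks contains $c'$ but not $c$.} \tag{6}$$
Her blocks are disjoint, so at most one of them contains $c'$. The number of agents in her class who prefer $c$ to $c'$ is therefore the sum of $h_iK$ over the blocks $\{j\}\times I_i$ that contain $c'$ but not $c$. This does not depend on the allocation.

**The instance $\sigma^x$.** Fix $x=(j,t)$. Within each class, allocate the blocks as follows.

1. Give each copy of a block containing $x$ to a separate agent, who holds nothing else. Call these agents *dedicated*. There are at most $MK$ of them.
2. The remaining copies are intervals, and no alternative lies in more than $MK$ of them. Assigning them greedily in order of left endpoint splits them into at most $MK$ families of disjoint blocks. Give each family to a new agent.
3. At least $(R-2M)K$ agents remain. They hold nothing, and we call them *idle*.

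A dedicated holder of $\{j\}\times I_i$ ranks exactly $(j,i),\dots,(j,t-1)$ below $x$. An idle agent of class $j$ ranks exactly $(j,0),\dots,(j,t-1)$ below $x$. We now exhibit the witness.

*Case (A): $t<L$.* Let $b$ be the label of the pivot in move $t+1$, so that
$$q'h_{t+1}=\sum_{i\ge b:\ t\in I_i}h_i .$$
Take $z=(j,t+1)$ and $B=\{j\}\times\{b,\dots,t\}$. Let $E$ consist of all holders of $\{j\}\times I_{t+1}$, so $|E|=h_{t+1}RK$.

Every member of $B$ is worse than $z$ in every base order. Each entry of $S_{t+1}$ other than the new one has label at most $b$, so its interval contains $\{b,\dots,t+1\}$. Hence $\{j\}\times I_{t+1}$ is the only block that contains $z$ and misses a member of $B$. By (6), (W1) holds.

Let $A$ consist of the dedicated holders of blocks $\{j\}\times I_i$ with $i\ge b$. If $b=0$, add the idle agents of class $j$. Then (W2) holds. The set $A$ is disjoint from $E$, because $\{j\}\times I_{t+1}$ does not contain $x$. Each entry $i\ge b$ of $S_t$ contributes at least $(R-2M)Kh_i$ agents to $A$. By (5),
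$$|A|\ge(R-2M)K\,q'h_{t+1}\ge q|E| .$$

*Case (B): $t=L$.* Take $z=(j+1,0)$ and $B=\{j\}\times\{0,\dots,L\}$. Let $E$ be class $j+1$, so $|E|=RK$. In the base order of every other class, $z$ is better than all of $B$. No block contains $z$, so (6) gives (W1).

Let $A$ consist of the dedicated agents outside class $j+1$ and the idle agents of class $j$. Then (W2) holds, and $A$ is disjoint from $E$. Since $R-1\ge R-2M$, each entry $i$ of $S_L$ contributes at least $(R-2M)Kh_i$ agents. The total of $S_L$ is at least $q'$, so $|A|\ge(R-2M)Kq'\ge q|E|$. ∎

### 3.3 Consequences for weighted-tournament rules

A weighted-tournament rule returns the same alternative $x$ on all the instances of Theorem 1. In particular it returns $x$ on $\sigma^x$. Each proof below applies Lemma 1 to that instance.

**Theorem 2.** *If $\beta<5$ and $\gamma<5$, no deterministic weighted-tournament rule is $(\beta,\gamma)$-fair.*

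*Proof.* Take $\gamma-1<q<4$, $\lambda=2$ and $\Delta=5$. Exactly $|E|$ agents pay more than $1$ for $z$. All agents of $A\cup E$ pay $5$ for $x$, and there are at least $(q+1)|E|>\gamma|E|$ of them. So (1) fails at $\tau=1$. ∎

**Theorem 3.** *There is a constant $c>0$ such that, for every $1\le p<\infty$, every deterministic weighted-tournament rule has $\ell_p$ distortion at least $3+c/p$.*

*Proof.* Use $q=15/4$, so that $N$ is an absolute constant. Take $\lambda=\Delta=2^{1/p}$. Then $\|\vec d(z)\|_p^p=N+|E|$.

The AM–GM inequality gives $1+2\lambda\ge3\lambda^{2/3}$. Also $\frac{15}{4}(2^{2/3}-1)>2.2$. Therefore
$$\|\vec d(x)\|_p^p\ \ge\ 3^p\Big(N-|E|+(2^{2/3}-1)|A|\Big)\ \ge\ 3^p\big(N+1.2|E|\big).$$
Since $1\le|E|\le N$, the ratio of the norms is at least
$$3\Big(1+\frac1{10N}\Big)^{1/p}\ \ge\ 3+\frac3p\ln\Big(1+\frac1{10N}\Big).\qquad∎$$

The constant $c$ obtained here is very small. The theorem determines only the order of the dependence on $p$.

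**Corollary 1.** *Every deterministic weighted-tournament rule has fairness ratio at least $4$.*

*Proof.* Take $1<q<4$, $\lambda=\Delta=2$ and $k=|A|$. Then
$$\frac{\phi_k(x)}{\phi_k(z)}=\frac{5|A|}{|A|+|E|}\ge\frac{5q}{q+1},$$
which tends to $4$ as $q\to4$. ∎

## 4 Fairness of Pruned Copeland

### 4.1 The rule

Fix $q\in\{4,5\}$.

**Definition 2.** Let $z\ne x$, and let $e\ge0$ be an integer. We say that $z$ *covers $x$ at level $e$* if, for every $y\in\mathcal C$,
$$w(y,x)\le qe\ \Longrightarrow\ w(y,z)\le e .$$

Taking $y=x$ shows that in this case $w(x,z)\le e$.

**Pruned Copeland.**

1. Let $U$ be the set of alternatives that are not covered at any level $e$ with $qe\le5N/8$.
2. For each $c$, let $W(c)=\{y\in\mathcal C: w(y,c)\le5N/8\}$. Return an $x\in U$ that maximizes $|W(x)|$, breaking ties in a fixed order.

The rule uses only $w$ and runs in time polynomial in $N$ and $|\mathcal C|$. We must show that $U$ is nonempty, although successive covers may occur at unrelated levels.

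A *chain* is a sequence $x_0,\dots,x_T$ in which $x_{t+1}$ covers $x_t$ at some level $e_t$, for each $t<T$. Step $t$ *captures* $y$ if $w(y,x_t)\le qe_t$. Step $0$ always captures $x_0$.

Let $\theta=1$ if $q=4$, and $\theta=2/5$ if $q=5$. In both cases
$$(1+\theta)^2\le q\theta. \tag{7}$$
For $q<4$, inequality (7) has no positive solution. This is the same threshold as in Lemma 2.

**Lemma 3.** *Every chain has the following properties.*

*(a) If $T\ge1$ and $t$ is the last step that captures $x_0$, then $w(x_0,x_{t+1})\le e_t$ and $w(x_{t+1},x_T)\le\theta e_t$.*

*(b) If no step captures $y$, then $w(x_0,x_T)\le\theta\,w(y,x_0)$.*

*Proof.* We use induction on $T$. The case $T=0$ is trivial. Let $T\ge1$, and let $t$ be as in (a).

The first bound in (a) is the definition of covering. No step of the shorter chain $x_{t+1},\dots,x_T$ captures $x_0$. Applying (b) to that chain gives $w(x_{t+1},x_T)\le\theta\,w(x_0,x_{t+1})\le\theta e_t$. This proves (a).

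For (b), step $t$ does not capture $y$. Using (2), and (b) for the shorter chain $x_0,\dots,x_t$, we get
$$qe_t<w(y,x_t)\le w(y,x_0)+w(x_0,x_t)\le(1+\theta)\,w(y,x_0).$$
By (a), (2) and (7),
$$w(x_0,x_T)\le(1+\theta)e_t\le\frac{(1+\theta)^2}{q}\,w(y,x_0)\le\theta\,w(y,x_0).\qquad∎$$

**Lemma 4.** *The set $U$ is nonempty. Let $x$ be the winner and $z$ any alternative. Then there are alternatives $c_0=z,c_1,c_2,c_3,c_4=x$, not necessarily distinct, such that the sets $G_j=\{v:c_j\succeq_v c_{j-1}\}$ satisfy*
$$|G_1|\ge N-\frac{5N}{8q},\qquad |G_2|\ge N-\frac{5\theta N}{8q},\qquad |G_3|\ge\frac{5N}8,\qquad |G_4|\ge\frac{3N}8 .$$

*Proof.* Consider chains whose levels are at most $5N/(8q)\le5N/32$. Suppose one of them returns to its start after $T\ge1$ steps. Then $x_{T-1}\ne x_T=x_0$, so $T\ge2$. Lemma 3(a), applied to $x_0,\dots,x_{T-1}$, gives
$$N=w(x_0,x_{T-1})+w(x_{T-1},x_0)\le(2+\theta)\frac{5N}{32}<N,$$
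a contradiction. So from every $z$ some such chain, possibly of length zero, leads to a member $c_2$ of $U$.

If this chain has length zero, put $c_1=z$. Otherwise let $c_1$ be the alternative $x_{t+1}$ of Lemma 3(a). This gives the bounds on $G_1$ and $G_2$.

If $c_2\in W(x)$, put $c_3=c_2$. Otherwise $c_2\in W(c_2)\setminus W(x)$. Since $|W(x)|\ge|W(c_2)|$, we can then choose $c_3\in W(x)\setminus W(c_2)$. Either choice gives the bounds on $G_3$ and $G_4$. ∎

### 4.2 Outliers and $\ell_p$ norms

Fix a consistent metric, the winner $x$ and an alternative $z$. Define
$$g_v=2d(v,z),\qquad f_v=\max\{0,\,d(v,x)-d(v,z)\},$$
and the tail counts
$$r(t)=|\{v:g_v>t\}|,\qquad s(t)=|\{v:f_v>t\}| .$$
We write $G_{12}$ for $G_1\cap G_2$, and similarly for other intersections.

**Lemma 5.** *For every $t\ge0$, we have $s(t)\le q\,r(t)$.*

*Proof.* Let $e=r(t)$. We may assume $z\ne x$ and $e<N/q$. We first find an alternative $y$ such that $w(y,x)\le qe$ and more than $e$ agents have $y\succeq_v z$.

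If $qe\le5N/8$, such a $y$ exists because $z$ does not cover $x$ at level $e$. Otherwise take $y=c_3$. Then $w(y,x)\le5N/8<qe$. All agents of $G_{123}$ have $y\succeq_v z$, and Lemma 4 gives $|G_{123}|\ge5N/16>N/q>e$.

Among the more than $e$ agents with $y\succeq_v z$, at least one has $g_v\le t$. By (4), $d(y,z)\le t$. By (4) again, every agent with $x\succeq_v y$ has $f_v\le t$. Hence $s(t)\le w(y,x)\le qe$. ∎

**Theorem 4.** *Pruned Copeland with $q=4$ is $(3,5)$-fair. For every $1\le p<\infty$, its $\ell_p$ distortion is at most $1+2\cdot4^{1/p}$.*

*Proof.* If $d(v,x)>3\tau$, then $g_v>2\tau$ or $f_v>2\tau$. The number of such agents is at most $r(2\tau)+s(2\tau)\le5r(2\tau)$. This is (1).

Integrating Lemma 5 against $p\,t^{p-1}\,dt$ gives $\|f\|_p^p\le4\|g\|_p^p$. Therefore
$$\|\vec d(x)\|_p\le\|\vec d(z)\|_p+\|f\|_p\le(1+2\cdot4^{1/p})\,\|\vec d(z)\|_p.\qquad∎$$

### 4.3 Bounding the fairness ratio

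For the fairness ratio, we combine Lemma 5 with the four-step path of Lemma 4.

**Theorem 5.** *Pruned Copeland with $q=5$ has fairness ratio at most $13/3$.*

*Proof.* Throughout the proof, each agent has weight $40/N$. Set sizes, sums over agents, $r$, $s$ and $k$ are measured in these units. Lemma 4 gives
$$|G_1|\ge35,\quad|G_2|\ge38,\quad|G_3|\ge25,\quad|G_4|\ge15 .$$
It follows that $|G_{12}|\ge33$, $|G_{23}|\ge23$ and $\omega:=|G_{123}|\ge18$.

**Step 1: distances along the path.** Let $Y_4=d(x,z)$, and let $Y_j=\min\{d(c_j,z),Y_{j+1}\}$ for $j=3,2,1,0$. Write
$$(Y_0,Y_1,Y_2,Y_3,Y_4)=(0,a,b,P,D),\qquad \mu=\min\{P,D-P\}.$$
For $i<j$ we have
$$v\in G_{i+1}\cap\dots\cap G_j\ \Longrightarrow\ g_v\ge Y_j-Y_i. \tag{8}$$
Indeed, either $Y_i=Y_j$, or $Y_i=d(c_l,z)$ for some $i\le l<j$. In the second case $c_j\succeq_v c_l$ and $Y_j\le d(c_j,z)$, so (4) applies.

We will use four facts.

- **(F1)** $s(t)=0$ for $t\ge D$, and $s(t)\le25$ for $t\ge P$. The first claim is the triangle inequality. For the second, if $P<D$ then $P=d(c_3,z)$, and (4) gives $f_v\le P$ on $G_4$.
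- **(F2)** $r(t)\ge15$ for $t<D-\mu=\max\{P,D-P\}$. This holds because $g_v\ge P$ on $G_{123}$ and $g_v\ge D-P$ on $G_4$.
- **(F3)** $r(t)+r(D-t)\ge\omega+15$ for $0<t<\mu$. By (8), $r(t)$ counts all of $G_{123}\cup G_4$, and $r(D-t)$ counts all of $G_{123}\cap G_4$.
- **(F4)** $r(t)+r(D-t)\ge40$ if $t<\mu$ and $b<t<P-b$. By (8), $r(t)$ counts all of $G_3\cup G_4$. Also $g_v\ge D-b>D-t$ on $G_3\cap G_4$.

**Step 2: reduction.** For real $0<k\le40$, put
$$\Gamma(k)=\int_0^\infty\min\{k,r(t)\}\,dt,\qquad \Lambda(k)=kP+\int_P^D\min\{k,s(t)\}\,dt .$$
When $k$ is the weight of a whole number of agents, $\Gamma(k)$ is the sum of the $k$ largest values $g_v$, which is $2\phi_k(z)$. By (F1), the sum of the $k$ largest values $f_v$ is at most $\Lambda(k)$. So $\phi_k(x)\le\phi_k(z)+\Lambda(k)$, and it suffices to prove
$$\Gamma(k)\ge\tfrac35\Lambda(k). \tag{9}$$
The function $\Gamma$ is concave, and by (F1) the function $\Lambda$ is affine on $[25,40]$. So we only need to prove (9) for $k\le25$ and for $k=40$.

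**Step 3: $k\le25$.** For $\mu<t<D-\mu$, (F2) gives $\min\{k,r(t)\}\ge\frac35k$.

For $0<t<\mu$, let $s'=\min\{k,s(D-t)\}$. We claim that
$$\min\{k,r(t)\}+\min\{k,r(D-t)\}\ge\tfrac35(k+s').$$
If $r(t)\ge k$, Lemma 5 shows that the left side is at least $k+s'/5$. This suffices because $s'\le k$. If $r(t)<k$, then also $r(D-t)<k$, since $D-t>t$. By (F3), the left side is then at least $33\ge\frac65k$.

Integrating these bounds, and using $D-\mu\ge P$, we obtain
$$\Gamma(k)\ge\tfrac35\Big(k(D-\mu)+\int_{D-\mu}^D\min\{k,s(t)\}\,dt\Big)\ge\tfrac35\Lambda(k).$$

**Step 4: $k=40$.** For $0<t<P$, define
$$\tilde r(t)=\begin{cases}r(t)+r(D-t)-\frac35s(D-t)&t<\mu,\\ r(t)&t\ge\mu.\end{cases}$$
On $(P,D-\mu)$ we have $r\ge15\ge\frac35s$, by (F1) and (F2). Hence
$$\Gamma(40)-\tfrac35\Lambda(40)\ \ge\ \int_0^P\tilde r(t)\,dt-24P .$$
It remains to show that this integral is at least $24P$.

For $t<\mu$ we have $s(D-t)\le25$ and $r(D-t)\ge s(D-t)/5$. This gives the first bound below. The other two follow from (F3) and (F4) when $t<\mu$, and from (8) when $t\ge\mu$:
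$$\tilde r\ge r-10\ \text{ on }(0,P),\qquad \tilde r\ge\omega\ \text{ on }(0,P),\qquad \tilde r\ge25\ \text{ on }(b,P-b). \tag{10}$$

*Case (A): $b\le P/2$.* For $t<b$, (8) gives $r(t)\ge|G_{12}\cup G_3|\ge58-\omega$. Apply (10) on $(0,b)$, $(b,P-b)$ and $(P-b,P)$:
$$\int_0^P\tilde r\ \ge\ b(48-\omega)+25(P-2b)+b\omega=25P-2b\ge24P .$$

*Case (B): $b>P/2$.* Choose a number $u\in[0,P/2]$ and three sets of agents from the following table.

| Condition | $u$ | $H_1$ | $H_2$ | $H_3$ |
|---|---|---|---|---|
| $a\ge P/2$ | $P-a$ | $G_{23}$ | $G_1$ | $G_1$ |
| $P-b\le a<P/2$ | $a$ | $G_1$ | $G_2$ | $G_{23}$ |
| $a<P-b$ | $P-b$ | $G_3$ | $G_2$ | $G_{12}$ |

In each row, $H_1\cap H_3=G_{123}$, $|H_1|+|H_3|\ge58$ and $|H_2|\ge35$. In each row, (8) also gives:

- $g_v\ge u$ on $H_1$;
- $g_v\ge P-2u$ on $H_2$;
- $g_v\ge P-u$ on $H_3$ and on $H_1\cap H_2$.

So every agent satisfies
$$\min\{g_v,P-u\}+u\,\mathbf 1[v\in G_{123}]\ \ge\ u\,\mathbf 1[v\in H_1]+(P-2u)\,\mathbf 1[v\in H_2]+u\,\mathbf 1[v\in H_3].$$
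Summing over the agents gives
$$\int_0^{P-u}r(t)\,dt+u\omega\ \ge\ 58u+35(P-2u).$$
Now use $\tilde r\ge r-10$ on $(0,P-u)$ and $\tilde r\ge\omega$ on $(P-u,P)$:
$$\int_0^P\tilde r\ \ge\ 58u+35(P-2u)-10(P-u)=25P-2u\ge24P .$$
This proves (9), and with it the theorem. ∎

The bound is tight for this rule. Take two alternatives $x,z$. Place five agents at $z$, and three agents at the midpoint who prefer $x$. Both alternatives survive pruning and they tie in score. If the tie is broken in favor of $x$, the ratio of total costs is $13/3$.

## 5 Conclusions

For deterministic weighted-tournament rules, the optimal guarantees with outliers are exactly $(5,2)$ and $(3,5)$, and the optimal $\ell_p$ distortion is $3+\Theta(1/p)$. The outlier factor 5 comes from a sharp threshold: covers at different scales can form a cycle when $q<4$, and cannot when $q=4$.

For the fairness ratio, we have shown that Copeland is not optimal in this class, but we have not found the optimum. It lies between $4$ and $13/3$. It also remains open how the bounds depend on the number of alternatives, which grows rapidly in our construction as $q$ approaches 4.

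## 6 Appendix: the remaining entries of the table

The following arguments adapt known ones from [1, 6, 12].

**No rule achieves $\beta<3$ or $\gamma<2$.** Take two alternatives and two agents with opposite rankings, and call the winner $x$. On the line, put $x$ at $0$, its supporter at $1$, and $z$ at $2$. If the other agent is at $3$, then (1) with $\tau=1$ forces $\beta\ge3$. If she is at $2$, then (1) with $\tau=0$ forces $\gamma\ge2$.

**Full rankings achieve $(3,2)$.** By [6], every instance has an alternative $x$ and a permutation $\pi$ of the agents such that each $v$ weakly prefers $x$ to the first choice of $\pi(v)$. By (4), $d(v,x)\le d(v,z)+2d(\pi(v),z)$ for every $z$. So $d(v,x)>3\tau$ requires that $v$ or $\pi(v)$ pay more than $\tau$ for $z$.

**Copeland achieves $(5,2)$.** Let $x$ be the Copeland winner. For every $z$ there is a $y$ such that at least $N/2$ agents have $x\succeq_v y$ and at least $N/2$ agents have $y\succeq_v z$ (see [1]). If at least $N/2$ agents pay more than $\tau$ for $z$, then (1) is trivial. Otherwise each of the two groups contains an agent who pays at most $\tau$ for $z$. By (4), $d(y,z)\le2\tau$ and $d(x,z)\le4\tau$. So every agent who pays at most $\tau$ for $z$ pays at most $5\tau$ for $x$.

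**No tournament rule achieves $\beta<5$.** On a three-cycle, name the alternatives so that the rule chooses $x$, where $x$ beats $y$, $y$ beats $z$, and $z$ beats $x$. The warm-up instance has this majority relation for every $n\ge1$. It contains an $n$-witness with $B=\{x\}$, with the first $n$ agents as $A$ and the last agent as $E$. Lemma 1 with $\lambda=2$ and $\Delta=5$ forces $\gamma\ge n+1$ for every $n$.
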